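# Disjunctive approximations of optimal order for convex hulls of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract** For a polytope $\mathscr P$ of dimension $n\le3$, Anstreicher and Burer represent $\mathrm{Conv}\{\binom1x\binom1x^T\mid x\in\mathscr P\}$ exactly by assigning a doubly nonnegative matrix to each simplex of a triangulation. We ask how many simplices their construction needs to attain relative error $\epsilon$ for all quadratic objectives when $n\ge4$. For every fixed polytope the answer is $\Theta(\log^{n-2}(1/\epsilon))$. For a box, the same order is attained by smaller boxes carrying semidefinite and RLT constraints. The order cannot be improved by using arbitrary convex pieces, each with its own semidefinite relaxation of bounded size. The upper bound rests on a sufficient condition for complete positivity. The lower bound rests on a strengthening of the theorem that the $5\times5$ completely positive cone has no semidefinite representation.

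**Keywords** Quadratic form · convex hull · triangulation · completely positive matrix · semidefinite programming

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

For $\mathscr F\subset\Re^n$ write $\mathscr C(\mathscr F)=\mathrm{Conv}\{\binom1x\binom1x^T\mid x\in\mathscr F\}$. Minimizing a quadratic $q(x)=Q\bullet\binom1x\binom1x^T$ over $\mathscr F$ amounts to minimizing $Q\bullet Y$ over $\mathscr C(\mathscr F)$. When $\mathscr F$ is a polytope, semidefiniteness and the reformulation-linearization technique (RLT) give the relaxation
$$\mathscr D(\mathscr F)=\{Y\succeq0\mid Y_{00}=1,\ g^TYg'\ge0\text{ for all affine functions } g,g'\ge0\text{ on }\mathscr F\},$$
where affine functions are identified with their coefficient vectors. It suffices to take $g,g'$ from an inequality description of $\mathscr F$. A cover of a polytope $\mathscr P$ by polytopes $\mathscr F_1,\dots,\mathscr F_N$ gives the disjunctive relaxation
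$$\mathscr D=\mathrm{Conv}\bigcup_{i=1}^N\mathscr D(\mathscr F_i)\ \supset\ \mathscr C(\mathscr P).\tag{1}$$

Anstreicher and Burer [3] proved that (1) is exact for every triangulation when $n\le3$. Exactness is impossible for the four-dimensional simplex, since Bodirsky, Kummer and Thom [5] showed that the $5\times5$ completely positive cone has no semidefinite representation. This leaves the question of how efficient (1) is as an approximation.

We say that a relaxation $\mathscr D$ of $\mathscr C(\mathscr P)$ has *error at most $\epsilon$* if
$$Q\bullet Y\ge-\epsilon\quad\text{for all }Y\in\mathscr D\text{ and all quadratics } q\text{ with }0\le q\le1\text{ on }\mathscr P.$$
Equivalently, $\mathscr D$ gives the minimum of every quadratic to within $\epsilon$ times its range on $\mathscr P$. The pieces are thus chosen before the objective is known.

Simplicial partitions are a standard tool in copositive programming, with linear [7] or semidefinite [1,17] certificates on the pieces. In fixed dimension the familiar uniform estimates are polynomial in $1/\epsilon$. The grid approximations of [6,19] use $O(\epsilon^{-n})$ points, and a mesh of width $\sqrt\epsilon$ uses $O(\epsilon^{-n/2})$ simplices.

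In Section 2 we show that $O(\log^{n-2}(1/\epsilon))$ simplices suffice. The triangulation is graded geometrically, and two of the $n$ directions need no refinement. In Section 3 we obtain the same order by cutting a box into boxes. We also show there that 27 boxes make (1) exact for the 3-cube.

Exactness for $n=3$ suggests that a third direction could be left unrefined, giving the exponent $n-3$. This is false. In Section 4 we show that the obstruction of [5] persists when the ratio of two of the five variables is confined to an arbitrarily short interval. In Section 5 we deduce that $\Omega(\log^{n-2}(1/\epsilon))$ pieces are necessary for every polytope of dimension $n\ge4$. The number of pieces therefore jumps from a constant in dimension three to order $\log^2(1/\epsilon)$ in dimension four.

The lower bound allows any convex pieces and any semidefinite relaxations of bounded size on them. It concerns disjunctive formulations only, and we make no claim about unrestricted semidefinite formulations.

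*Notation.* Throughout, $m=n+1$ and logarithms have base 2. The all-ones vector is $e$, the unit vectors are $e_i$, and $E=ee^T$. We put $\mathscr S=\{x\in\Re^m_+\mid e^Tx=1\}$. The cone DNN consists of the entrywise nonnegative positive semidefinite matrices, and CP is the closed convex cone generated by the matrices $xx^T$ with $x\ge0$. A matrix or quadratic form is *copositive* if it lies in the dual cone $\mathrm{CP}^*$.

A set has *size at most $r$* if it equals $\{Y\mid (Y,Z)\in\mathscr L\text{ for some }Z\succeq0\}$, where $Z$ is $r\times r$ and $\mathscr L$ is an affine subspace. For cones we take $\mathscr L$ linear. Linear inequalities count as diagonal entries of $Z$. Implied constants may depend on $n$, $\mathscr P$ and $r$, and on nothing else.

## 2 Triangulated polytopes

In this section we construct the triangulations. Let $\mathscr T$ be an $n$-simplex with vertices $a_j$, and let $A$ have columns $\binom1{a_j}$. Then
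$$\mathscr D(\mathscr T)=\{AXA^T\mid X\in\mathrm{DNN},\ E\bullet X=1\},\tag{2}$$
and $\mathscr C(\mathscr T)$ is given by the same formula with CP in place of DNN. Both sets transform naturally under affine changes of coordinates.

**Proposition 1** [15,3] *For matrices of order at most four, $\mathrm{DNN}=\mathrm{CP}$. Hence $\mathscr D(\mathscr T)=\mathscr C(\mathscr T)$ for $n\le3$.*

Proposition 1 has a consequence in every order. A doubly nonnegative matrix becomes completely positive once all but two of its coordinates are sufficiently mixed. Put $\gamma=1/(17+\sqrt m)$.

**Theorem 1** *Let $m\ge5$ and $W=I_2\oplus U$, where $U$ is a positive $(m-2)\times(m-2)$ matrix in which any two entries of the same row have ratio at most $1+\gamma$. Then $WXW^T\in\mathrm{CP}$ for every $X\in\mathrm{DNN}$.*

*Proof* Since CP is closed, we may assume that $X$ is positive definite with positive entries. Thus $X$ is the Gram matrix of a basis $u_1,\dots,u_m$ of $\Re^m$ with positive inner products. Put $t=u_3+\dots+u_m$. By scaling $X$ and the rows of $U$, we may assume that $\|t\|=1$ and that all entries of $U$ lie in $[1,1+\gamma]$.

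Now $WXW^T$ is the Gram matrix of
$$u_1,\ u_2,\ t+\gamma z_3,\ \dots,\ t+\gamma z_m,\tag{3}$$
where each $z_j$ is a combination of $u_3,\dots,u_m$ with coefficients in $[0,1]$. In particular, each $z_j$ lies in the symmetric convex body
$$\mathscr Z=\{z\mid \|z\|\le1,\ |z^Tu_i|\le t^Tu_i\text{ for }i=1,2\}.$$
It suffices to write $I$ as a nonnegative combination of matrices $pp^T$, where each $p$ has nonnegative inner product with all the vectors (3).

We first work in $H=\mathrm{span}\{u_1,u_2,t\}$. Let $\mathscr Z'=\mathscr Z\cap H\cap t^\perp$, a planar symmetric convex body. Write
$$u_1/(t^Tu_1)=t+s\zeta_1,$$
with $s>0$ and $\zeta_1$ on the relative boundary of $\mathscr Z'$. Choose $\zeta_2\in\mathscr Z'$ as far as possible from the line spanned by $\zeta_1$. If $\alpha\zeta_1+\beta\zeta_2\in\mathscr Z'$, then $|\beta|\le1$. It follows that $\alpha\zeta_1\in2\mathscr Z'$, so $|\alpha|\le2$.

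The three vectors
$$t_0=t+\tfrac12\zeta_1,\qquad t_\pm=t-\tfrac12\zeta_1\pm\tfrac12\zeta_2$$
lie in $t+\mathscr Z'$. Hence $u_1,u_2,t_0,t_+,t_-$ have pairwise nonnegative inner products. One of these five vectors is redundant as a generator of their cone: of the points $t+s\zeta_1$ and $t_0$, the one nearer to $t$ lies between the other and $\frac12(t_++t_-)$.

By Proposition 1, the Gram matrix of the remaining four is completely positive. There is therefore a linear isometry of $H$ into a Euclidean space that maps all five vectors into the nonnegative orthant. Its coordinates are given by vectors $p_k\in H$ such that $\sum_kp_kp_k^T$ is the orthogonal projection onto $H$. Put $\tau_k=p_k^Tt$. Then $\sum_k\tau_k^2=1$, and the inequalities $p_k^Tt_0\ge0$ and $p_k^Tt_\pm\ge0$ give
$$|p_k^T\zeta_1|\le2\tau_k,\qquad |p_k^T\zeta_2|\le4\tau_k.$$

Let $\omega_1,\dots,\omega_{m-3}$ be an orthonormal basis of $H^\perp$, and consider all the vectors
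$$p=p_k\pm\tau_k\sqrt{m-3}\,\omega_l.$$
The matrices $pp^T$ sum to $2(m-3)I$. Each $p$ satisfies $p^Tu_1\ge0$, $p^Tu_2\ge0$ and $p^Tt=\tau_k$. Any $z\in\mathscr Z$ decomposes orthogonally as $(z^Tt)t+z'+z''$, where $z'\in2\mathscr Z'$, $z''\in H^\perp$ and $\|z''\|\le1$. Consequently
$$|p^Tz|\le\tau_k(1+4\cdot2+2\cdot4+\sqrt m)=\tau_k/\gamma.$$
Thus $p^T(t+\gamma z_j)\ge0$ for every $j$. □

We will use Theorem 1 in the following geometric form.

**Corollary 1** *Let $n\ge4$, and let $\mathscr T'=\mathrm{Conv}(\{a_1,a_2\}\cup\Sigma')$ be an $n$-simplex, where $\Sigma'$ is an $(n-2)$-simplex. Let $\Sigma\subset\Sigma'$ be an $(n-2)$-simplex on which each barycentric coordinate of $\Sigma'$ is positive and varies by a factor of at most $1+\gamma$. Then $\mathscr T=\mathrm{Conv}(\{a_1,a_2\}\cup\Sigma)$ satisfies $\mathscr D(\mathscr T)\subset\mathscr C(\mathscr T')$.*

*Proof* The vertex matrices in (2) satisfy $A=A'W$, with $W$ as in Theorem 1 and $e^TW=e^T$. Hence $AXA^T=A'(WXW^T)A'^T\in\mathscr C(\mathscr T')$. □

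**Theorem 2** *Let $\mathscr P$ be a polytope of dimension $n\ge4$, and let $0<\epsilon\le\frac12$. Then $\mathscr P$ has a triangulation with $O(\log^{n-2}(1/\epsilon))$ simplices for which (1) has error at most $\epsilon$.*

*Proof* First let $\mathscr P=\mathscr S$, regarded as a polytope in the hyperplane $e^Tx=1$. For $0<\theta\le\frac12$ put
$$\Sigma'=\{x\mid e^Tx=1,\ x_1=x_2=0,\ x_i\ge-\theta\text{ for }i\ge3\}.$$
Its barycentric coordinates are proportional to $x_i+\theta$.

Cut the $(n-2)$-dimensional face $\mathscr S\cap\{x_1=x_2=0\}$ by the hyperplanes
$$x_i+\theta=\theta(1+\gamma)^j,\qquad i\ge3,\quad j=0,1,2,\dots.$$
Only $O(\log(1/\theta))$ of them meet the face, so they produce $O(\log^{n-2}(1/\theta))$ cells. Each cell has at most $2(n-1)$ facets. Barycentric subdivision therefore triangulates the face with $O(\log^{n-2}(1/\theta))$ simplices $\Sigma$. Joining each of them to $e_1$ and $e_2$ triangulates $\mathscr S$.

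By Corollary 1, the resulting relaxation lies in $\mathscr C(\mathscr T')$, where $\mathscr T'=\mathrm{Conv}(\{e_1,e_2\}\cup\Sigma')$. Every point of $\mathscr T'$ is within $O(\theta)$ of $\mathscr S$. The quadratics on the hyperplane with $0\le q\le1$ on $\mathscr S$ form a bounded set, so they satisfy $q\ge-C\theta$ on $\mathscr T'$ for a constant $C\ge1$. Take $\theta=\epsilon/C$.

For general $\mathscr P$, start with its barycentric subdivision. Order the vertices of each simplex by the dimensions of the faces that they represent, and use this order to copy the triangulation of $\mathscr S$ into that simplex. The copies agree on common faces. The error bound holds on each copy, and hence for the convex hull (1). □

## 3 Subdivided boxes

In this section $\mathscr P=\mathscr B=[0,1]^n$ and the pieces are boxes with sides parallel to the axes. For $n=2$ a single piece is exact, and for $n=3$ it is not [3]. To transfer results from simplices to boxes we use the fact, immediate from the definition, that $\mathscr R\subset\mathscr T$ implies $\mathscr D(\mathscr R)\subset\mathscr D(\mathscr T)$.

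**Theorem 3** *For $n=3$, the partition of $\mathscr B$ into 27 equal cubes makes (1) exact. For $n\ge4$ and $0<\epsilon\le\frac12$, there is a partition of $\mathscr B$ into $O(\log^{n-2}(1/\epsilon))$ boxes for which (1) has error at most $\epsilon$.*

*Proof* Put $J_0=[0,\frac13]$ and $J_1=[\frac13,\frac23]$. For $n=3$ there are four small cubes up to symmetry, and each lies in a tetrahedron $\mathscr T\subset\mathscr B$:

| Cube $\mathscr R$ | Vertices of $\mathscr T$ |
|---|---|
| $J_0\times J_0\times J_0$ | $(0,0,0),(1,0,0),(0,1,0),(0,0,1)$ |
| $J_1\times J_0\times J_0$ | $(0,0,0),(1,0,0),(\frac12,1,0),(\frac12,0,1)$ |
| $J_1\times J_1\times J_0$ | $(0,0,0),(1,0,0),(\frac12,1,0),(\frac12,1,1)$ |
| $J_1\times J_1\times J_1$ | $(0,0,0),(1,1,0),(1,0,1),(0,1,1)$ |

Proposition 1 gives $\mathscr D(\mathscr R)\subset\mathscr D(\mathscr T)=\mathscr C(\mathscr T)\subset\mathscr C(\mathscr B)$.

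Now let $n\ge4$. Divide the square of the first two coordinates into nine equal squares. Each lies in a triangle with vertices $b_0,b_1,b_2\in[0,1]^2$ such that the barycentric coordinate of $b_0$ is at least $\frac16$ on the small square. Up to symmetry, the following choices work:

- For $J_0\times J_0$, use the vertices $(0,0),(1,0),(0,1)$ with $b_0=(0,0)$.
- For $J_1\times J_0$, use $(0,0),(1,0),(\frac12,1)$ with $b_0=(0,0)$.
- For $J_1\times J_1$, use $(0,0),(1,0),(\frac12,1)$ with $b_0=(\frac12,1)$.

Fix a simplex $\Sigma_0$ with centroid $0$ and a number $\rho>0$ such that $[-\rho,\rho]^{n-2}\subset\Sigma_0\subset[-1,1]^{n-2}$. Fix $\kappa\in(0,1)$ so small that the barycentric coordinates of $\Sigma_0$ vary by a factor of at most $1+\gamma$ on $\kappa\Sigma_0$. Put $\sigma=\kappa\rho/6$.

In each of the last $n-2$ coordinates, divide $[0,\frac12]$ at the points $\theta((1+\sigma)^j-1)$, and divide $[\frac12,1]$ symmetrically. This gives $O(\log^{n-2}(1/\theta))$ boxes in all. Consider one of them, $\mathscr R$. Let $c\in\Re^{n-2}$ be its center in the last $n-2$ coordinates, and let $D$ be diagonal with $D_{jj}=\min\{c_j,1-c_j\}+\theta$. The corresponding sides of $\mathscr R$ have lengths at most $\sigma D_{jj}$.

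Apply Corollary 1 with
$$a_i=(b_i,c)\ \ (i=1,2),\qquad \Sigma'=\{b_0\}\times(c+D\Sigma_0),\qquad \Sigma=\{b_0\}\times(c+\kappa D\Sigma_0).$$
A point $(\sum_i\lambda_ib_i,\,c+w)$ of $\mathscr R$ equals $\lambda_1a_1+\lambda_2a_2+\lambda_0(b_0,c+w/\lambda_0)$. Since $\lambda_0\ge\frac16$, we have $w/\lambda_0\in\kappa D\Sigma_0$. Thus $\mathscr R\subset\mathscr T$, and
$$\mathscr D(\mathscr R)\subset\mathscr D(\mathscr T)\subset\mathscr C(\mathscr T')\subset\mathscr C([-\theta,1+\theta]^n).$$
As in Theorem 2, the error is $O(\theta)$, and we take $\theta$ proportional to $\epsilon$. □

## 4 Matrices of order five

In this section we show that $I_2$ cannot be replaced by $I_3$ in Theorem 1. This remains true however small $\gamma$ is made, and whichever semidefinite relaxation of CP replaces DNN.

We follow the approach of Scheiderer [16] and Fawzi [10], which turns a semidefinite representation into sums of squares from a finite-dimensional space of functions. Its starting point is the following form of the factorization theorem.

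**Proposition 2** [11] *Let $\mathscr K=\{X\mid(X,Z)\in\mathscr L\text{ for some }Z\succeq0\}$, where $\mathscr L$ is a linear subspace. For every $Q\in\mathscr K^*$ there is $S\succeq0$ such that $Q\bullet X=S\bullet Z$ whenever $(X,Z)\in\mathscr L$ and $Z\succeq0$.*

This is conic duality, applied after replacing $\mathscr L$ by the span of the feasible pairs and removing the common kernel of the feasible $Z$.

We also use standard facts about semialgebraic sets [4,9]. First-order definitions preserve semialgebraicity, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is analytic outside a finite set. It has a convergent Puiseux expansion as $t\downarrow0$, so it converges there if it is bounded.

**Lemma 1** *Let $v_1,\dots,v_R$ be semialgebraic functions on $(0,1)\times\Xi$, and let $V_t$ be the span of the functions $v_i(t,\cdot)$. Let $V_0$ consist of all finite pointwise limits, as $t\downarrow0$, of $\sum_ic_i(t)v_i(t,\cdot)$ with $c_i$ semialgebraic.*

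*(i) $V_0$ is a space of semialgebraic functions of dimension at most $R$.*

*(ii) Let $f_t$ be a semialgebraic family of functions converging pointwise to a finite function $f_0$. If each $f_t$ is a sum of squares from $V_t$, then $f_0$ is a sum of squares from $V_0$.*

*Proof* The limits form a vector space and have first-order definitions. If $R+1$ of them were independent, their values at some $R+1$ points would form a nonsingular matrix. The same would hold for the approximating functions in $V_t$ for small $t$, which is impossible.

For (ii), select semialgebraically an $R\times R$ matrix $C(t)$ with $f_t=\|C(t)v(t,\cdot)\|^2$. At each point of $\Xi$, the components of $C(t)v(t,\cdot)$ are semialgebraic in $t$ and bounded as $t\downarrow0$. They therefore converge, and their limits belong to $V_0$. □

The next lemma uses the Horn form
$$h(x)=(x_1-x_2+x_3)^2+2(x_1-x_3)(x_4-x_5)+(x_4-x_5)^2+2x_2(x_4+x_5),$$
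which is copositive [12]. The final contradiction adapts the classical sign argument for this form; see [5, Example 3.4] and the references there. That argument treats fractional powers of all five variables. Here only three variables can be rescaled, and analyticity in the remaining variable takes the place of the missing scaling.

**Lemma 2** *Let $J\subset(0,\infty)$ be a nonempty open interval and $\Xi=(0,\infty)^3\times J$. Let $\mathscr H$ consist of the functions $q(y_1,y_2,y_3,1,s)$ on $\Xi$, where $q$ is a copositive form. There is no finite-dimensional space $V$ of semialgebraic functions on $\Xi$ such that every member of $\mathscr H$ is a sum of squares from $V$.*

*Proof* Suppose that $V$ exists. We first make it invariant under scaling. Apply Lemma 1 to
$$V_t=\{g(ty_1,y_2,y_3,s)\mid g\in V\}.$$
Since $\mathscr H$ is invariant under positive scalings of $y_1$, each of its members is a sum of squares from every $V_t$, and hence from $V_0$. The space $V_0$ is invariant under positive scalings of $y_1$, as one sees by rescaling the parameter $t$. It also inherits any invariance of $V$ under scalings of $y_2$ or $y_3$. After three such steps, we may assume that $V$ is invariant under all three scalings.

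Let $\pi(t)$ be the matrix of the scaling $y_1\mapsto ty_1$ on $V$. It is determined by evaluation at finitely many points, so it is semialgebraic in $t$. Write $\pi(t)=\sum_\alpha P_\alpha t^\alpha$ for its Puiseux expansion. The identity $\pi(\tau t)=\pi(\tau)\pi(t)$ gives $\pi(\tau)P_\alpha=\tau^\alpha P_\alpha$ for every $\tau>0$. The ranges of the $P_\alpha$ span $V$ because $\pi(t)$ is invertible. Thus each scaling acts diagonalizably, with rational exponents.

The three actions commute, so $V$ has a basis of functions $y^\alpha\phi(s)$ with $\alpha\in\mathbb Q^3$ and $\phi$ semialgebraic. Let $d$ be a common denominator of the exponents, and choose $s_0\in J$ at which all the functions $\phi$ are analytic. Put $u=s_0-s$ and $y_i=t_i^d$.

The function $h(y_1,y_2,y_3,s_0,s)$ belongs to $\mathscr H$. Hence
$$\|f(t_1,t_2,t_3,u)\|^2=(t_1^d-t_2^d+t_3^d)^2+2(t_1^d-t_3^d)u+u^2+2t_2^d(2s_0-u),\tag{4}$$
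where $f$ is a vector of Laurent polynomials in the $t_i$ with coefficients analytic near $u=0$. In a sum of real squares, neither the terms of lowest degree in one variable nor those of highest total degree can cancel. Therefore $f$ is a polynomial of degree at most $d$ in the $t_i$.

By (4), the homogeneous part of $f$ of degree $d$ vanishes on the real curve $t_1^d-t_2^d+t_3^d=0$. This projective curve is irreducible and has infinitely many real points. The homogeneous part therefore equals
$$(t_1^d-t_2^d+t_3^d)\,\omega(u),$$
where $\omega$ is analytic and $\|\omega(u)\|=1$.

Set $t_2=t_3=0$. Then (4) gives $\|f(t,0,0,u)\|^2=(t^d+u)^2$. Thus
$$f(t,0,0,u)-(t^d+u)\omega(u)=\sum_{j=0}^{d-1}t^j\psi_j(u)$$
vanishes when $u=-t^d$ and $t$ is small. The Taylor series of $t^j\psi_j(-t^d)$ contains only exponents congruent to $j$ modulo $d$. Hence every $\psi_j$ vanishes near $0$, and $f(0,0,0,u)=u\,\omega(u)$.

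Setting $t_1=t_2=0$ instead gives $\|f(0,0,t,u)\|^2=(t^d-u)^2$. The same reasoning yields $f(0,0,0,u)=-u\,\omega(u)$, a contradiction. □

We need a quantitative version of this obstruction. For $\delta>0$ let
$$W_\delta=I_3\oplus\begin{pmatrix}1&1\\1&1+\delta\end{pmatrix}.$$
Call a pair $(\delta,\eta)$ of positive numbers *$r$-attainable* if there is a cone $\mathscr K\supset\mathrm{CP}$ of size at most $r$, consisting of entrywise nonnegative symmetric $5\times5$ matrices, such that
$$W_\delta^TQW_\delta+\eta E\in\mathscr K^*\quad\text{for all copositive }Q\text{ with }|Q_{ij}|\le1.\tag{5}$$
Since $E\in\mathscr K^*$, increasing $\eta$ preserves attainability.

**Theorem 4** *For every $r$ and $\delta>0$, the pair $(\delta,\eta)$ is not $r$-attainable for sufficiently small $\eta>0$. Moreover, there is $\beta=\beta(r)>0$ such that $(2^{-k},2^{-\beta k})$ is not $r$-attainable for any integer $k\ge1$.*

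*Proof* The cones in question are parametrized by subspaces $\mathscr L$ of a fixed finite-dimensional space. Hence attainability is a semialgebraic condition.

Suppose that $(\delta,\eta)$ is attainable for every $\eta>0$, and select corresponding subspaces $\mathscr L_\eta$ semialgebraically. For $\xi=(y,s)\in(0,\infty)^3\times(1,1+\delta)$, the vector $\lambda=W_\delta^{-1}(y_1,y_2,y_3,1,s)^T$ is positive. We can therefore select $Z_\eta(\xi)\succeq0$, semialgebraically in $(\eta,\xi)$, with $(\lambda\lambda^T,Z_\eta(\xi))\in\mathscr L_\eta$.

Let $q$ be the form of a matrix $Q$ as in (5). Proposition 2 gives $S\succeq0$, depending on $Q$ and $\eta$, such that
$$q(y_1,y_2,y_3,1,s)+\eta(e^T\lambda)^2=\|S^{1/2}Z_\eta(\xi)^{1/2}\|_F^2 .$$
The right side is a sum of squares from the span of the entries of $Z_\eta^{1/2}$. Letting $\eta\downarrow0$ in Lemma 1 produces a space excluded by Lemma 2. This proves the first assertion.

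Let $\eta_r(\delta)$ be the infimum of the attainable $\eta$, truncated at 1. It is a positive semialgebraic function, so its Puiseux expansion bounds it below by a power of $\delta$ near $0$. Enlarging the exponent to cover finitely many remaining values of $k$ gives $\eta_r(2^{-k})>2^{-\beta k}$ for all $k\ge1$. □

The cone $\mathscr K=\mathrm{CP}$ satisfies (5) for every $\eta>0$, so Theorem 4 contains the nonrepresentability result of [5] for matrices of order five.

## 5 Arbitrary convex pieces

In this section we prove the lower bound. Relaxations are understood to lie in the hyperplane $Y_{00}=1$.

**Theorem 5** *Let $\mathscr P$ be a polytope of dimension $n\ge4$, and let $r\ge1$. There is $c=c(\mathscr P,r)>0$ with the following property. Let $\mathscr F_1,\dots,\mathscr F_N$ be convex sets covering $\mathscr P$. For each $i$, suppose that either*

*(a) $\mathscr F_i$ is a polytope, with any number of facets, and $\mathscr D_i=\mathscr D(\mathscr F_i)$; or*

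*(b) $\mathscr D_i$ is any relaxation of $\mathscr C(\mathscr F_i)$ of size at most $r$.*

*If $\mathrm{Conv}\bigcup_i\mathscr D_i$ has error at most $\epsilon$, where $0<\epsilon\le\frac12$, then $N\ge c\log^{n-2}(1/\epsilon)$.*

The proof compares volumes in logarithmic coordinates, as in the study of Hilbert geometries of polytopes [18]. Its combinatorial step is an approximate form of the relation between tropical rank and dimension [8]; see also [2]. We derive what we need from the Knaster–Kuratowski–Mazurkiewicz lemma in its open form.

**Proposition 3** [13,14] *Suppose that relatively open sets $U_1,\dots,U_4$ cover $\{a\in\Re^4_+\mid e^Ta=1\}$, and that $a_i>0$ on $U_i$. Then the four sets have a common point.*

We begin by choosing coordinates. Take faces $F_1\subset\dots\subset F_m=\mathscr P$ with $\dim F_j=j-1$, and points $p_j\in F_j\setminus F_{j-1}$, where $F_0=\emptyset$. For $j\ge2$, let $g_j$ be an affine function that is nonnegative on $\mathscr P$ and vanishes there exactly on $F_{j-1}$. Scale these functions so that $g_1=1-g_2-\dots-g_m$ is positive on $\mathscr P$.

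The matrix $G=(g_i(p_j))$ is upper triangular with positive diagonal. Thus $g$ identifies the affine hull of $\mathscr P$ with the hyperplane $e^Tx=1$ in $\Re^m$, and it maps $\mathscr P$ into $\mathscr S$. We use these coordinates from now on. Points lift to $xx^T$, and $Y_{00}=1$ becomes $E\bullet Y=1$.

Write $\hat{\mathscr F}$ for the cone generated by a set $\mathscr F$. In proving Theorem 5 we may assume that $\epsilon$ is small. Put
$$L=\lfloor\tfrac13\log(1/\epsilon)\rfloor,\qquad\Omega=[2^{-L},1]^m.$$
Let $\mu$ be Lebesgue measure in the coordinates $\log x_i$. In these coordinates $\Omega$ consists of $L^m$ unit cubes.

The matrix $G^{-1}$ is also upper triangular with positive diagonal. Hence there is a constant $\kappa>0$ such that $G^{-1}x\ge0$ whenever $x>0$ and $x_{i+1}\le\kappa x_i$ for all $i$. All such $x$ belong to $\hat{\mathscr P}$. For large $L$ it follows that
$$\mu(\hat{\mathscr P}\cap\Omega)\ge c_0L^m\tag{6}$$
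with $c_0>0$.

Now fix one piece $\mathscr F$, with relaxation $\mathscr D'$. For $k\ge1$ define
$$\mathscr G_k=\{x\in\hat{\mathscr F}\cap\Omega\mid x+2^{-k}x_je_j\in\hat{\mathscr F}\text{ for }j=1,\dots,m\}.$$
By convexity, $\mathscr G_k\subset\mathscr G_{k+1}$.

**Lemma 3** *Under the hypotheses of Theorem 5, $\mathscr G_k$ meets $O(k^mL^3)$ of the unit cubes.*

*Proof* Take $\beta=\beta(r+20)$ from Theorem 4, and put $\delta=2^{-k}$ and $M=200\cdot2^{\beta k}$. We may assume that
$$32m^2\,2^{-L}\le2^{-\beta k},\tag{7}$$
since otherwise $L=O(k)$ and there are only $O(k^m)$ cubes.

We claim that for every set $I$ of four coordinates there is a nonzero $a\in\Re^I_+$ with the following property: for each $x\in\mathscr G_k$ there are distinct $i,j\in I$ such that
$$0<a_jx_j\le a_ix_i\le M^2a_jx_j.\tag{8}$$

Suppose that the claim fails, say for $I=\{1,2,3,4\}$. Let $U_i$ be the set of $a$ in the standard simplex for which some $x\in\mathscr G_k$ satisfies $a_ix_i>M^2a_jx_j$ for all $j\in I\setminus\{i\}$. These sets satisfy the hypotheses of Proposition 3. There are therefore $a>0$ and $v^1,\dots,v^4\in\mathscr G_k$ with
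$$a_iv^i_i>M^2a_jv^i_j\qquad(i,j\in I,\ i\ne j).\tag{9}$$

Since $m\ge5$, there is a fifth coordinate. Put $b_i=v^i_5/(a_iv^i_i)$, and relabel $I$ so that $b_4$ is the largest. Define
$$w^i=\frac{v^i}{Ma_iv^i_i}\ \ (i\le3),\qquad w^4=\frac{v^4}{a_4v^4_4},\qquad w^5=w^4+\delta w^4_5e_5,$$
$$(d_1,\dots,d_5)=(Ma_1,\,Ma_2,\,Ma_3,\,a_4,\,1/b_4).$$
All five vectors $w^i$ are positive and lie in $\hat{\mathscr F}$.

Let $W$ be the $5\times5$ matrix with $W_{ji}=d_jw^i_j$. It agrees with $W_\delta$ wherever $W_\delta$ is nonzero. By (9) and the choice of $b_4$, its other entries lie in $[0,1/M]$. In particular $d_jw^i_j\le2$. Any two coordinates of $w^i$ have ratio at most $2^{L+1}$, so $\bar d=\max_jd_j$ satisfies
$$\bar d\,e^Tw^i\le4m\,2^L\qquad(i=1,\dots,5).\tag{10}$$

Let $B$ be the matrix with columns $w^i$. In case (a), put $\mathscr K=\mathrm{DNN}$. In case (b), let $\mathscr L$ be the affine subspace describing $\mathscr D'$, which we may take to lie in $E\bullet Y=1$, and put
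$$\mathscr K=\{X\ge0\mid(BXB^T,Z)\in\mathrm{span}\,\mathscr L\text{ for some }Z\succeq0\}.$$
In both cases $\mathscr K$ contains CP, consists of nonnegative matrices, and has size at most $r+20$. For nonzero $X\in\mathscr K$, the matrix $BXB^T$ is a positive multiple of an element of $\mathscr D'$.

Let $Q$ be a copositive $5\times5$ matrix with $|Q_{ij}|\le1$. The quadratic $\sum_{i,j\le5}Q_{ij}d_id_jx_ix_j$ takes values in $[0,\bar d^2]$ on $\mathscr P$. The error bound, (10) and $\epsilon\le2^{-3L}$ give, for $X\in\mathscr K$,
$$W^TQW\bullet X\ \ge\ -\epsilon\,\bar d^2\,E\bullet BXB^T\ \ge\ -16m^2\,2^{-L}\,E\bullet X.$$
Each entry of $W^TQW-W_\delta^TQW_\delta$ has absolute value at most $100/M$. Since $X\ge0$, condition (5) holds with
$$\eta=100/M+16m^2\,2^{-L}.$$
By (7) we have $\eta\le2^{-\beta k}$. This contradicts Theorem 4 and proves the claim.

Fix a vector $a$ for every $I$. To each $x\in\mathscr G_k$, assign for every $I$ a pair satisfying (8). There are $O(1)$ possible assignments. In any one of them the pairs form a graph on the $m$ coordinates. Every four vertices contain an edge, so the graph has at most three components.

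Along each edge, (8) confines $\log x_i-\log x_j$ to a fixed interval of length $2\log M=O(k)$. Choose a rooted spanning forest. To specify a unit cube, there are at most $L$ choices for each root coordinate and then $O(k)$ choices for each remaining coordinate. This gives $O(k^mL^3)$ cubes. □

*Proof of Theorem 5* A line parallel to $e_j$ meets $\hat{\mathscr F}$ in an interval. The positive points of this interval with $x+2^{-k}x_je_j\notin\hat{\mathscr F}$ occupy logarithmic length at most $\log(1+2^{-k})\le2^{1-k}$. By Fubini's theorem, $\hat{\mathscr F}\setminus\mathscr G_k$ has measure at most $m2^{1-k}$ in each unit cube. In particular, almost every point of $\hat{\mathscr F}\cap\Omega$ lies in some $\mathscr G_k$.

Lemma 3 now gives
$$\mu(\hat{\mathscr F}\cap\Omega)=\mu(\mathscr G_1)+\sum_{k\ge1}\mu(\mathscr G_{k+1}\setminus\mathscr G_k)=O\Big(L^3+L^3\sum_{k\ge1}(k+1)^m2^{-k}\Big)=O(L^3).$$
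The implied constant does not depend on the piece. The $N$ cones $\hat{\mathscr F}_i$ cover $\hat{\mathscr P}$, so (6) shows that $N$ is at least a positive constant times $L^{m-3}=L^{n-2}$. □

Theorems 2, 3 and 5 together answer the question of the introduction.

**Corollary 2** *Fix a polytope $\mathscr P$ of dimension $n\ge4$. As $\epsilon\downarrow0$, the least number of simplices in a triangulation for which (1) has error at most $\epsilon$ is $\Theta(\log^{n-2}(1/\epsilon))$. The order is the same for covers by arbitrary polytopes and, when $\mathscr P$ is a box, for partitions into boxes.*

Equivalently, the best error with at most $N$ pieces is $2^{-\Theta(N^{1/(n-2)})}$. By case (b) of Theorem 5, strengthening DNN on each simplex to any fixed level of a sum-of-squares hierarchy can change only the constants.

Convexity of the pieces is used in Lemma 3, where the cone generated by five points must remain in $\hat{\mathscr F}$. We do not know whether nonconvex pieces with relaxations of bounded size can lower the exponent. In particular, we leave open whether $O(\log(1/\epsilon))$ such pieces suffice in dimension four.
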